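# How Much Must Agents Guess? Fair Division with Interdependent Values for Three or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider allocating $m$ indivisible goods, deterministically and without payments or disposal, to $n\ge 3$ agents whose values depend on each other's private signals, where $m\ge n$. Birmpas, Ezra, Leonardi and Russo obtained fair equilibria in which every agent correctly guesses all the signals, and asked for equilibria of simpler structure. We determine how far the guessing can be reduced in the worst case.

For every fairness property, and every finite domain of valuations without ties on which it can be satisfied, the number of alternative guesses that the agents need equals a covering number of the domain. The lower bound allows arbitrarily long messages, as well as equilibria in which agents mislead each other. For maximin shares under common values, the answer is exactly the Stirling number $\left\{{m\atop n}\right\}$, even for additive valuations. For fixed $n$ and common additive values, a guess takes $\Theta(m)$ bits for EFX, $\Theta(\log m)$ bits for EF1, and $\log\log m\pm O(1)$ bits for any fixed fraction $\alpha\in(0,1)$ of the maximin share. When $n\ge4$ agents guess separately, the optimal total length of their guesses for maximin shares under common values is $m\log n\pm O(n\log m)$ bits.

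## 1 Introduction

Indivisible goods cannot always be divided without envy. The standard substitutes are envy-freeness up to one good (EF1) [5, 16], envy-freeness up to any good (EFX) [6], and the maximin share (MMS) [5]. None of them can be guaranteed by a deterministic truthful mechanism that allocates all the goods, even between two additive agents [1]. This has led to the study of fairness at the pure Nash equilibria (PNE) of non-truthful mechanisms [2, 3].

Birmpas, Ezra, Leonardi and Russo [4] brought this approach to *interdependent values* (IDV), where each agent has a private signal and values depend on all the signals. For three or more agents, they showed that any guarantee of an allocation algorithm can be attained at some PNE, with respect to the true signals [4, Theorem 5.1]. To play that equilibrium, each agent must guess the entire signal vector. They also showed that some guessing is unavoidable [4, Example 1.1], and asked whether fair equilibria of simpler structure exist.

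Their results place the necessary guess somewhere between one bit and the whole signal vector. Our goal is to close this gap.

### 1.1 Our Contributions

We let the designer choose a mechanism and $K$ plans of play. A plan tells each agent what to report as a function of her own signal. At every signal vector, at least one plan must be a fair PNE, so the agents only have to guess which plan to follow. The least possible $K$ is the *guess number* of the instance. In these terms, [4] shows that the guess number can exceed $1$, and that it is at most the number of signal vectors.

Communication is free in this measure: the agents may tell the mechanism everything they know. A lower bound must therefore come from incentives alone. Moreover, agents in the model of [4] believe the signals that others report, and the next example shows that we cannot assume these reports are honest.

**Example 1.1.** Take any instance in which MMS allocations exist. Give each agent one more signal $\bot$, and make all goods worthless to everyone whenever some signal is $\bot$. Let each agent report $\bot$ and write her true signal in her additional bid. The mechanism returns an MMS allocation for the signals in the bids. Every agent perceives the goods as worthless, so this is a fair PNE, and it needs no guessing.

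Honest equilibria gain nothing from $\bot$, since deleting it turns them into equilibria of the original instance. By Theorem 5.5 below, lying can thus reduce the number of guesses from exponential in $m$ to one.

The paper is organized as follows.

- In Section 3, we give mechanisms in which the agents guess either a set of allocations or a checksum of the signals. With $\ell$-bit signals and $\ell\ge\log n$, the guess number is at most $\min\{n^m,2^{2\ell}\}$ for every satisfiable property.
- In Section 4, we let agents make separate guesses. For $n\ge 4$, we show that $m\log n+O(\log m)$ bits suffice for all agents together.
- In Section 5, we prove our main result: on every finite domain without ties, the first mechanism of Section 3 is exactly optimal for the worst signal structure (Theorem 5.1). For MMS under common values, the worst-case guess number is the number $\left\{{m\atop n}\right\}$ of partitions of the goods into $n$ non-empty parts. When $n$ divides $m$, nearly the same bound holds with one-dimensional signals, single-crossing, submodularity over signals, and arbitrarily weak interdependence.

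The table gives the worst-case guess number for common additive values, $n\geq 3$ and $m\ge 2n$. The constant $c_{n,\alpha}$ depends only on $n$ and $\alpha$.

| Property | Lower bound | Upper bound | Bits, for fixed $n$ |
|---|---|---|---|
| MMS | $\left\{{m\atop n}\right\}$ | $\left\{{m\atop n}\right\}$ | $m\log n-O(1)$ |
| EFX | $2^{(n-1)\lfloor m/2n\rfloor}/n$ | $n^m$ | $\Theta(m)$ |
| EF1 | $\lfloor m/2n\rfloor^{(n-1)/2}$ | $n(m+n)^{n-1}$ | $\Theta(\log m)$ |
| $\alpha$-MMS, fixed $\alpha\in(0,1)$ | $\log m/\log n$ | $c_{n,\alpha}\log m$ | $\log\log m\pm O(1)$ |

### 1.2 Further Related Work on the Informational Demands of Mechanisms

One guess with honest reports amounts to ex-post implementation, whose limits under interdependent values are studied in [12, 15]. Our bounds measure how much extra knowledge overcomes such limits in fair division. The closest framework is that of Nakamura [18], who covers a preference domain by subdomains, each with its own mechanism. That work compares covers by coarseness, for dominant strategies with private values and transfers. Reichelstein and Reiter [21] and Segal [22] study the message size needed for Nash implementation, a resource that we leave unrestricted.

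Counting the allocations needed to cover a family of valuations is also a route to communication lower bounds; see Feige [11]. The counts in Section 5.3 are elementary arguments of this kind. Theorem 5.1 shows that they still apply when communication is free.

Several of our tools are borrowed. Overruling a lone dissenter goes back to Maskin [17] and is used in [4]. Our checksums are Reed–Solomon syndromes [20]. We describe mechanisms by their menus, as in the work of Dobzinski [9]. We exploit the fact that a menu ignores one signal, as a player does in the number-on-the-forehead model [7]. The mechanism of Section 4 is impartial in the sense of [8, 13], and its analysis is a random covering argument in the spirit of Wyner [23].

## 2 Model

We use the model of [4] with equal entitlements. There is a set $N=[n]$ of agents and a set $M$ of $m$ goods. **Throughout, $m\ge n\ge 3$**, and $\log$ has base $2$.

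Agent $i$ has a private signal $s_i$ from a finite set $S_i$, and $S=\prod_i S_i$. Her valuation $v_i:S\times 2^M\to\mathbb R_{\ge0}$ is public, monotone in the bundle, and zero on the empty bundle. An allocation is an ordered partition $(A_1,\dots,A_n)$ of $M$, possibly with empty bundles. The set of allocations is $\mathcal A$.

A *profile* is a tuple $w=(w_1,\dots,w_n)$ of monotone normalized valuations on $2^M$, and $v(s)$ denotes the profile at signal vector $s$. A profile is *strict* if each $w_i$ gives distinct values to distinct bundles. It is *common* if $w_1=\dots=w_n$, in which case we identify it with that valuation. An instance is common, or additive, if every $v(s)$ is.

**Fairness Notions.** A *property* $X$ assigns to each profile $w$ a set $X(w)\subseteq\mathcal A$. An allocation $A$ is:

- EF1 if, for all $i,i'$ with $A_{i'}\neq\emptyset$, some $j\in A_{i'}$ satisfies $w_i(A_i)\ge w_i(A_{i'}\setminus\{j\})$;
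- EFX if this inequality holds for all $i,i'$ and all $j\in A_{i'}$;
- $\alpha$-MMS if $w_i(A_i)\ge\alpha\max_{A'\in\mathcal A}\min_{i'}w_i(A'_{i'})$ for all $i$, and MMS if this holds with $\alpha=1$.

For a common profile, the MMS allocations are those that maximize the value of the worst bundle. A property is *satisfiable* on an instance if $X(v(s))\ne\emptyset$ for all $s$, and likewise on a set of profiles.

**Allocation Mechanisms.** A mechanism has arbitrary bid sets $B_i$. Each agent submits a report $(r_i,b_i)\in S_i\times B_i$, and the mechanism deterministically returns an allocation. At signal vector $s$, agent $i$ *perceives* the vector
$$r^{(i)}=(s_i,r_{-i}).$$
The reports form a PNE for $s$ if no agent $i$ can change her report and obtain a bundle of higher value under $v_i(r^{(i)},\cdot)$. They are *honest* if $r=s$.

**Guesses.**

**Definition 2.1 (Shared Guess).** A *scheme with $K$ guesses* is a mechanism together with maps $\sigma_i:S_i\times[K]\to S_i\times B_i$. It *succeeds at $s$* if, for some $g\in[K]$, the reports $(\sigma_i(s_i,g))_{i\in N}$ form a PNE for $s$ whose allocation lies in $X(v(s))$. The *guess number* $G_X(\mathcal I)$ of an instance $\mathcal I$ is the least $K$ for which some scheme succeeds at every $s$.

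**Definition 2.2 (Private Guesses).** An instance admits *private guesses of total length $L$* for $X$ if there are a mechanism and maps $\sigma_i:S_i\times\{0,1\}^*\to S_i\times B_i$ with the following property. For every $s$, some strings $g_1,\dots,g_n$ of total length at most $L$ make $(\sigma_i(s_i,g_i))_{i\in N}$ a PNE for $s$ whose allocation lies in $X(v(s))$.

**Definition 2.3 (Covering Numbers).** A *range* is a set $C\subseteq\mathcal A$. It *serves* a profile $w$ if it contains a *witness*, that is, an allocation $A\in X(w)$ with
$$w_i(A_i)\ge w_i(A'_i)\qquad\text{for all } i\in N \text{ and } A'\in C.$$
For a set $W$ of profiles, $\kappa_X(W)$ is the least number of ranges that together serve all of $W$. Also, $\tau_X(W)$ is the least size of a set of allocations that meets $X(w)$ for every $w\in W$.

If $X$ is satisfiable on $W$, singleton ranges give $\kappa_X(W)\le\tau_X(W)\le n^m$.

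## 3 The Case of a Shared Guess

In this section, we replace the guess of the full signal vector by a shorter one.

### 3.1 The Range and Checksum Mechanisms

**Theorem 3.1.** *Let $X$ be satisfiable on an instance $\mathcal I$, and let $W=\{v(s):s\in S\}$. Then:*

1. *$G_X(\mathcal I)\le\kappa_X(W)$.*
2. *If $|S_i|\le2^\ell$ for all $i$, where $\ell\ge\log n$ is an integer, then $G_X(\mathcal I)\le 2^{2\ell}$.*

*Both bounds are attained with honest reports.*

For the first bound, fix non-empty ranges $C_1,\dots,C_K$ that serve $W$.

> **Mechanism 1: IDV Range.** Each agent bids an element of $[K]$.
> 1. If no $g$ is bid by at least $n-1$ agents, return a default allocation.
> 2. Otherwise, if $C_g$ serves $v(r)$, return a witness, chosen by a fixed rule.
> 3. Otherwise, return a fixed member of $C_g$.

For the second, embed each $S_i$ in the field $\mathbb F=\mathbb F_{2^\ell}$ and fix distinct $x_1,\dots,x_n\in\mathbb F$. Put $c(t)=(\sum_i t_i,\sum_i x_it_i)$.

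> **Mechanism 2: IDV Checksum.** Each agent bids an element of $\mathbb F^2$.
> 1. If at least $n-1$ agents bid $g$, and some $t\in S$ with $c(t)=g$ differs from $r$ in at most one coordinate, return a fixed member of $X(v(t))$.
> 2. Otherwise, return a default allocation.

*Proof of Theorem 3.1.* As $n\ge3$, at most one $g$ is bid by $n-1$ or more agents. If all agents bid $g$, one deviator cannot change this value.

In Mechanism 1, let all agents report honestly and bid an index $g$ such that $C_g$ serves $v(s)$. The outcome is a witness for $v(s)$. Any deviation leads to a member of $C_g$, which no agent prefers to the witness.

In Mechanism 2, two distinct vectors with equal checksums differ in at least three coordinates. Indeed, for $i\ne i'$, the equations $d+d'=0$ and $x_id+x_{i'}d'=0$ force $d=d'=0$. Hence $t$ is unique when it exists. Let all agents report honestly and bid $c(s)$. Then $t=s$ both before and after any single deviation, so the outcome lies in $X(v(s))$ and no agent can change it. ∎

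### 3.2 Discussion on Mechanism 1

We apply the theorem with singleton ranges and two known results. EFX allocations exist for identical monotone valuations [19]. For monotone valuations and goods placed on a line, there is an EF1 allocation in which every bundle is an interval [14].

**Corollary 3.2.**

1. *Every common instance has $G_{\rm MMS}\le\left\{{m\atop n}\right\}$ and $G_{\rm EFX}\le n^m$.*
2. *Every instance has $G_{\rm EF1}\le n(m+n)^{n-1}$.*
3. *For $\alpha\in(0,1)$, every common additive instance has $G_{\alpha\text{-MMS}}\le c_{n,\alpha}\log m$.*

*Proof.* (1) Take one allocation for each partition of $M$ into $n$ non-empty parts. If the maximin share is positive, one of these is MMS. If it is zero, all are. The EFX bound follows from existence.

(2) At most $n!\binom{m+n-1}{n-1}\le n(m+n)^{n-1}$ allocations consist of intervals.

(3) Let $\varepsilon=(1-\alpha)/2$ and $b=\lceil2n^2/\varepsilon^2\rceil$. There is a list of $O(b\log m)$ maps $M\to[b]$ such that any two goods collide under at most a $2/b$ fraction of them. A random list works, by a Chernoff bound and a union bound over pairs. Call the preimages of points *buckets*. For each map, take all of the at most $n^b$ allocations that keep its buckets whole. We show that one of these is $\alpha$-MMS.

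We may assume that the maximin share is $1$. Lower the values of goods to get an additive $u$ with $u(P_i)=1$ for every bundle of a maximin partition $(P_1,\dots,P_n)$. For some map in the list, the sum of $u_ju_{j'}$ over ordered colliding pairs $j\neq j'$ is at most $2n^2/b\le\varepsilon^2$. A bucket $Z$ whose top good has value $a$ contributes
$$u(Z)^2-\sum_{j\in Z}u_j^2\ \ge\ u(Z)\,(u(Z)-a).$$
Call $Z$ *heavy* if $u(Z)>\varepsilon$, and *light* otherwise. The non-top goods of heavy buckets are then worth at most $\varepsilon$ in total.

Give each heavy bucket to the agent $i$ for whom $P_i$ contains its top good. Let $\lambda_i$ be the value of the goods of $P_i$ in light buckets. Each agent $i<n$ in turn takes light buckets until she has at least $\lambda_i-\varepsilon$ from them. She takes at most $\lambda_i$, so enough remains for later agents, and agent $n$ takes the rest. Every agent receives at least $1-2\varepsilon=\alpha$. ∎

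## 4 The Case of Private Guesses

Mechanism 1 has all agents repeat one guess, so that they check each other. We now show that, with four or more agents, an allocation can be specified with almost no redundancy.

### 4.1 The Three-Judges Mechanism

**Theorem 4.1.** *Let $n\ge4$, and let $X$ be satisfiable on an instance. Then the instance admits private guesses of total length $m\log n+O(\log m)$ for $X$, with honest reports.*

> **Mechanism 3: IDV Three Judges.** Agents $1,2,3$ bid sets $Y_1,Y_2,Y_3\subseteq M$. Agent $1$ also bids a map $\pi:M\to\{4,\dots,n\}$.
> 1. Set $A_1=Y_2\setminus Y_3$, $A_2=Y_3\setminus Y_1$ and $A_3=Y_1\setminus Y_2$.
> 2. Give every remaining good $j$ to agent $\pi(j)$.

**Lemma 4.2.** *In Mechanism 3, every report vector is a PNE. Moreover, there are independent random bids for agents $1,2,3$ under which the outcome is uniform on $\mathcal A$.*

*Proof.* The sets $A_1,A_2,A_3$ are pairwise disjoint, so the outcome is an allocation. No agent's bundle depends on her own report, which gives the first claim.

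Since $n\ge4$, some $\theta\in(0,1)$ satisfies $\theta(1-\theta)=1/n$. Put each good in each $Y_i$ independently with probability $\theta$, and choose $\pi$ uniformly and independently. A good goes to each of agents $1,2,3$ with probability $1/n$. It goes to each other agent with probability $(1-3/n)/(n-3)=1/n$. Different goods are independent. ∎

**Lemma 4.3.** *Let $y_1,y_2,y_3$ be independent random variables with finite ranges, and let $f(y_1,y_2,y_3)$ be uniform on a set of size $F$. There are three fixed sequences $(y_i^t)_{t\ge1}$ such that every element of this set equals $f(y_1^{t_1},y_2^{t_2},y_3^{t_3})$ for some indices with $t_1t_2t_3\le32F\ln^5(4F)$.*

*Proof.* Suppose that $Z\in[0,1]$ has finite range and mean at least $p>0$. Then some $z\in[p/2,1]$ satisfies
$$z\Pr[Z\ge z]\ \ge\ \frac{p}{2\ln(2/p)}.\tag{1}$$
Otherwise we would have $\mathbb E Z\le p/2+\int_{p/2}^1\Pr[Z\ge z]\,dz<p$.

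Put $\lambda=\ln(4F)$ and fix a target element $A$. Apply (1) to $Z(y_1)=\Pr[f=A\mid y_1]$. This gives $z\ge1/(2F)$ such that $p_1:=\Pr[Z\ge z]$ satisfies $p_1z\ge1/(2F\lambda)$.

For each $y_1$ with $Z(y_1)\ge z$, apply (1) to $Z'(y_2)=\Pr[f=A\mid y_1,y_2]$. This gives a threshold $p_3$ such that $p_2:=\Pr[Z'\ge p_3]$ satisfies $p_2p_3\ge z/(2\lambda)$. The numbers $p_2,p_3$ may depend on $y_1$, but always $p_1p_2p_3\ge1/(4F\lambda^2)$.

Draw all terms of the sequences independently, with $y_i^t$ distributed as $y_i$. Let $t_1$ be the first index with $Z(y_1^{t_1})\ge z$. Given this term, let $t_2$ be the first index with $Z'(y_2^{t_2})\ge p_3$. Given both terms, let $t_3$ be the first index that makes $f=A$.

Conditionally on the earlier choices, $t_i>\lceil\lambda/p_i\rceil$ has probability at most $e^{-\lambda}=1/(4F)$. With probability at least $1/4$, this happens for no target and no $i$. Then every target has
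$$t_1t_2t_3\le\frac{8\lambda^3}{p_1p_2p_3}\le32F\lambda^5.\qquad∎$$

Theorem 4.1 follows from the two lemmas with $F=n^m$. Agent $i\le3$ guesses the index $t_i$ of her bid, written in binary without its leading $1$. The other agents guess nothing. The total length is at most $\log(t_1t_2t_3)\le m\log n+O(\log m)$.

### 4.2 Discussion on Mechanism 3

The mechanism places the whole burden on three agents. To spread it evenly, encode the allocation by a Reed–Solomon code of length $n$ and dimension $n-2$, and let each agent bid one symbol. This code corrects one error, so no deviation changes the outcome. Each agent then guesses $\lceil m\log n/(n-2)\rceil$ bits.

For $n=3$, a total of $2m$ bits suffices. Agents $1$ and $2$ name each other's bundles, and agent $3$ gets the rest. If the named bundles overlap, agent $3$ gets everything. A deviator then receives either her original bundle or nothing.

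## 5 Impossibilities

We now show that some signal structures leave the designer no better option than Mechanism 1.

### 5.1 Mechanism 1 Is Optimal

For a finite set $W$ of profiles, let $\rho_K$ be the largest fraction of $W$ that $K$ ranges can serve.

**Theorem 5.1.** *Let $W$ be a set of $k$ strict profiles on which $X$ is satisfiable. Let $\varepsilon\in(0,1)$, and let $Q\ge14mn^3k^4/\varepsilon^2$ be an integer. There is an instance $\mathcal I$, with $S_i=[Q]$ for all $i$ and $v(s)\in W$ for all $s$, on which every scheme with $K\le k$ guesses succeeds at no more than a $\rho_K+\varepsilon$ fraction of the signal vectors.*

*In particular, for every integer $Q\ge56mn^3k^6$, there is such an instance with $G_X(\mathcal I)=\kappa_X(W)$.*

We will set $v(s)=h(s)$ for a random map $h:[Q]^n\to W$. A mechanism can store all $Q^n$ entries of $h$, so we cannot take a union bound over mechanisms. Instead, we extract from each scheme a description whose size grows only as $Q^{n-1}$.

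Consider a scheme with $K$ guesses. The *menu* of agent $i$ at $(s_{-i},g)$ is the set of bundles she can obtain when each $i'\ne i$ reports $\sigma_{i'}(s_{i'},g)$. The *skeleton* of the scheme consists of two tables for each agent $i$:

- $R_i(s_i,g)\in[Q]$, the signal she reports;
- $T_i(s_{-i},g,w)\subseteq M$, for each $w\in W$, the best bundle in that menu according to $w_i$.

The best bundle is unique by strictness. We call any collection of tables of this format a skeleton, whether or not it comes from a scheme. Since $n\ge3$ and $K\le k$, the number of skeletons with $K$ guesses is at most
$$Q^{nKQ}\cdot2^{mnKkQ^{n-1}}\ \le\ 2^{2mnk^2Q^{n-1}}.\tag{2}$$

Fix a skeleton and a map $h$. Given $s$ and $g$, write $r_i=R_i(s_i,g)$ and $r^{(i)}=(s_i,r_{-i})$. Let $C(s,g)$ be the set of allocations $A$ such that, for every agent $i$:

- **(a)** $A_i=T_i(s_{-i},g,w)$ for some $w\in W$;
- **(b)** if $r^{(i)}\ne s$, then $A_i=T_i(s_{-i},g,h(r^{(i)}))$.

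This definition reads $h$ at no more than $n$ points, and **never at $s$ itself**. Call $s$ a *hit* if one of the ranges $C(s,1),\dots,C(s,K)$ serves $h(s)$.

**Lemma 5.2.** *If a scheme succeeds at $s$ on the instance $v=h$, then $s$ is a hit for its skeleton.*

*Proof.* Let $g$ be a successful guess, and let $A\in X(h(s))$ be the outcome. At a PNE, each agent receives the best bundle in her menu under her perceived valuation. Thus
$$A_i=T_i(s_{-i},g,h(r^{(i)}))\qquad\text{for all } i,$$
and so $A\in C(s,g)$. We show that $A$ is a witness.

Suppose first that $r=s$. Every agent perceives $s$, so $A_i$ is the best bundle in her menu under $h(s)$. By (a), every allocation in $C(s,g)$ gives her a bundle from this menu. Hence $A$ is a witness.

Suppose instead that $r_t\ne s_t$ for some agent $t$. Then $r^{(i)}\ne s$ for every $i\ne t$, so (b) determines the bundles of these $n-1$ agents. All goods are allocated, so the bundle of $t$ is determined too. Hence $C(s,g)=\{A\}$, and $A$ is again a witness. ∎

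**Lemma 5.3.** *Fix a skeleton with $K\le k$ guesses, and put $D=3nk$. If the entries of $h$ are independent and uniform in $W$, then*
$$\Pr\big[\text{there are more than }(\rho_K+\varepsilon)Q^n\text{ hits}\big]\le D\exp\!\left(-\frac{2\varepsilon^2Q^n}{D^2}\right).$$

*Proof.* Form a graph on $[Q]^n$ by joining each $s$ to all vectors $r^{(i)}\ne s$ that arise from $s$, over all $i$ and $g$. This graph depends only on the skeleton. Each vertex creates at most $nK$ edges, so every subgraph has average degree at most $2nK$. The graph therefore has a proper coloring with $2nK+1\le D$ colors.

Fix a non-empty color class $I$, and condition on the entries of $h$ outside $I$. This fixes all ranges $C(s,g)$ with $s\in I$. For $s\in I$, being a hit now depends only on $h(s)$. These events are therefore independent, and each has probability at most $\rho_K$.

By Hoeffding's inequality, the probability that $I$ contains more than $\rho_K|I|+\varepsilon Q^n/D$ hits is at most
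$$\exp\!\left(-\frac{2\varepsilon^2Q^{2n}}{D^2|I|}\right)\le\exp\!\left(-\frac{2\varepsilon^2Q^n}{D^2}\right).$$
A union bound over the color classes completes the proof. ∎

*Proof of Theorem 5.1.* Combine (2) with Lemma 5.3. The probability that some skeleton, for some $K\le k$, has more than $(\rho_K+\varepsilon)Q^n$ hits is at most
$$3nk^2\cdot2^{2mnk^2Q^{n-1}}\exp\!\left(-\frac{2\varepsilon^2Q^n}{9n^2k^2}\right)\le\exp\!\left(Q^{n-1}\Big(3mnk^2-\frac{2\varepsilon^2Q}{9n^2k^2}\Big)\right)<1.$$
Fix a map $h$ for which no skeleton has that many hits. Lemma 5.2 then gives the first claim for all schemes, including those designed with knowledge of $h$.

For the second claim, take $\varepsilon=1/(2k)$ and note that $\kappa_X(W)\le k$. If $K<\kappa_X(W)$, then $\rho_K\le1-1/k$, so every scheme with $K$ guesses fails somewhere. Theorem 3.1 gives the reverse inequality. ∎

The proof never uses that the same mechanism is run for different guesses. The bound therefore holds even if a trusted party announces the guess to the mechanism.

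**Observation 5.4.** *If $W$ consists of strict, common, additive profiles, then any range that serves a member of $W$ is a singleton. Hence $\kappa_X(W)=\tau_X(W)$.*

Indeed, let $A$ be a witness for $w$, and let $A'$ lie in the same range. Then $w(A_i)\ge w(A'_i)$ for all $i$, and both sides sum to $w(M)$. So equality holds throughout, and strictness gives $A=A'$.

### 5.2 The Exact Bound for MMS

Write $P=\left\{{m\atop n}\right\}$. We have $n^{m-n}\le P\le n^m$, where the lower bound counts the partitions that separate $n$ fixed goods.

**Theorem 5.5.** *The largest value of $G_{\rm MMS}$ over common instances with $n\ge3$ agents and $m\geq n$ goods is exactly $P$. More precisely, there is a common additive instance with signals of $O(m\log n)$ bits on which:*

1. *every scheme with $K$ guesses succeeds at no more than a $(K+\frac12)/P$ fraction of the signal vectors;*
2. *private guesses need total length at least $m\log n-O(n\log m)$;*
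3. *every mechanism that has an honest MMS equilibrium at each signal vector satisfies $\prod_i|B_i|\ge P$.*

A fixed list of $K$ allocations can be MMS at a $K/P$ fraction of the signal vectors of any common instance. By part 1, eliciting the signals improves on this by at most half a guess.

**Lemma 5.6.** *For every partition $\Pi$ of $M$ into $n$ non-empty parts, there is a strict common additive profile $z_\Pi$ whose MMS allocations are exactly the orderings of $\Pi$.*

*Proof.* Consider the positive additive valuations that give value $1$ to each part. They form a relatively open convex set. Let $T$ be a bundle that is not a part. If $T$ is a union of parts, its value is an integer other than $1$. Otherwise, its value is a non-constant affine function on this set. We can therefore choose a valuation under which only the parts have value $1$.

Any allocation that is not an ordering of $\Pi$ now has a bundle of value other than $1$. The total value is $n$, so its worst bundle has value below $1$. A small generic perturbation makes the valuation strict and preserves this gap. ∎

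*Proof of Theorem 5.5.* The upper bound is Corollary 3.2. Let $W$ consist of the $P$ profiles $z_\Pi$. By Observation 5.4, a range serves at most one of them, so $\rho_K\le K/P$. Theorem 5.1, with $\varepsilon=1/(2P)$ and $Q=56mn^3P^6$, gives part 1, which is trivial for $K>P$. In particular, $G_{\rm MMS}\ge P$.

For part 2, treat a tuple of private guesses as one shared guess. There are at most $2^L(L+1)^n$ tuples of total length at most $L$. Hence $L+n\log(L+1)\ge(m-n)\log n$, which implies the claim. For part 3, use the vector of bids as the shared guess. ∎

Part 2 shows that Mechanism 3 is optimal up to an additive $O(n\log m)$ bits. When signals are short, Mechanism 2 is optimal up to a constant factor in the number of bits.

**Corollary 5.7.** *Let $\ell\ge2\log(56mn^3)$ be an integer. Over common additive instances with $\ell$-bit signals, the largest value of $\log G_{\rm MMS}$ is $\Theta(\min\{\ell,\log P\})$, with absolute constants.*

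*Proof.* The upper bound follows from Theorem 3.1 and Corollary 3.2. For the lower bound, keep $k=\min\{P,\lfloor2^{\ell/12}\rfloor\}$ of the profiles $z_\Pi$. Then $2^\ell\ge56mn^3k^6$, so Theorem 5.1 gives an instance with guess number $k$. Since $\ell\ge24$, we have $\log\lfloor2^{\ell/12}\rfloor\ge\ell/24$. ∎

Positive results for interdependent auctions usually assume single-crossing or submodularity over signals (SOS); see [10]. These assumptions do not remove our lower bound.

**Proposition 5.8.** *Let $n$ divide $m$, and let $\delta>0$. There is an additive instance with one-dimensional signals $s_i\in[Q]$ such that, for every good:*

1. *each agent's value lies in $[1,1+\delta]$ and is strictly increasing in every signal;*
2. *(SOS) the gain from raising one signal is non-increasing in the other signals;*
3. *(single-crossing) raising $s_i$ increases agent $i$'s value strictly more than anyone else's;*

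*and yet*
$$G_{\rm MMS}\ \ge\ \frac{m!}{n!\,((m/n)!)^n}\ =\ 2^{\,m\log n-O(n\log m)}.$$

*Proof.* For each partition $\Pi$ into $n$ parts of equal size, scale $z_\Pi$ so that $z_\Pi(M)<1$. The valuation $|T|+z_\Pi(T)$ ranks bundles first by size and then by $z_\Pi$. It is strict, and its MMS allocations are the orderings of $\Pi$. Theorem 5.1 and Observation 5.4 give an instance whose guess number is the number of such partitions. Write its valuation at $s$ as $|T|+z_s(T)$.

For $\eta\in(0,1]$, define a new instance by
$$v_i(s,T)=\left(1+\frac\delta3\cdot\frac{s_i}{Q}+\frac\delta3\sqrt{\frac{s_1+\dots+s_n}{nQ}}\right)|T|+\eta\,z_s(T).$$
At every signal vector, each agent ranks bundles as before. Equilibria and MMS allocations depend only on these rankings, so the guess number is unchanged.

Apart from trivial identities, conditions 1–3 form a finite system of inequalities. All hold strictly at $\eta=0$, where condition 2 uses the strict concavity of the square root. They therefore hold for small $\eta>0$. ∎

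### 5.3 Weaker Fairness Notions

Proposition 5.8 relies on exact MMS, since any allocation into equal-sized bundles is approximately fair there. On general instances, weaker notions also need an unbounded number of guesses.

**Theorem 5.9.** *Let $q=\lfloor m/2n\rfloor\ge1$ and $\alpha\in(0,1)$. For each of the following bounds, some common additive instance satisfies it:*
$$G_{\rm EF1}\ge q^{(n-1)/2},\qquad G_{\rm EFX}\ge\frac{2^{(n-1)q}}{n},\qquad G_{\alpha\text{-MMS}}\ge\frac{\log m}{\log n}.$$

*Proof.* For $U\subseteq M$, let $u_U(T)=|T\cap U|$. For each of the three properties, failing it at a given allocation is an open condition on the valuation. Hence $u_U$ has a strict additive perturbation $w_U$ with $X(w_U)\subseteq X(u_U)$. All three properties are satisfiable on common profiles. By Theorem 5.1 and Observation 5.4, it suffices to bound $\tau_X$ from below on the valuations $u_U$.

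*EF1.* Fix a set $M'$ of $2nq$ goods, and let $U$ range over its subsets of size $nq$. In an EF1 allocation, the numbers $|A_i\cap U|$ differ by at most one, so they all equal $q$.

Fix an allocation, and put $a_i=|A_i\cap M'|$. The function $a\mapsto\binom aq2^{-a}$ is maximized at $a=2q$, where it is at most $(\pi q)^{-1/2}$. So the allocation is EF1 for at most
$$\prod_i\binom{a_i}{q}\le4^{nq}(\pi q)^{-n/2}$$
sets $U$. There are $\binom{2nq}{nq}\ge4^{nq}/(2\sqrt{nq})$ sets in all. Since $\pi^{n/2}\ge2\sqrt n$, at least $q^{(n-1)/2}$ allocations are needed.

*EFX.* Let $U$ be a uniformly random set of $nq-1$ goods. An EFX allocation is EF1, so one agent has $q-1$ goods of $U$ and the others have $q$. None of the others can hold a good outside $U$, because removing it would leave the first agent envious. Thus $U$ contains $n-1$ whole bundles, of total size $(n-1)q$. As $|U|\le m/2$, this has probability at most $n2^{-(n-1)q}$ for any fixed allocation.

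*$\alpha$-MMS.* Suppose that a list of $K$ allocations has $n^K<m$. Then some two goods share an owner in every allocation on the list. Let $U$ be a set of $n$ goods containing both. The maximin share of $u_U$ is $1$, but each listed allocation leaves some agent with value $0$. ∎

Together with Corollary 3.2, this shows that the worst-case guess for EF1 has $\Theta(n\log m)$ bits whenever $m\ge4n^2$, with absolute constants.

## 6 Future Directions

For three or more agents, we have reduced the worst-case amount of guessing on strict domains to a covering problem, and solved that problem exactly for MMS under common values.

Several questions remain. Our hard instances come from the probabilistic method, and it would be useful to match the bounds on explicit ones, such as values that are sums of signals. For EF1, the worst-case exponent of $m$ in the guess number lies between $(n-1)/2$ and $n-1$. For three agents with private guesses, our bounds on the total length for MMS are $m\log3-O(\log m)$ and $2m$, and we do not know the right constant. Finally, Theorem 5.1 uses interdependence in an essential way, and it leaves open the guess number under independent values.
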